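# An accelerated penalty barrier method with additive complexity for smooth convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an infeasible interior point algorithm for convex minimization under $m$ nonlinear convex constraints. The functions have Lipschitz gradients and are known only through their values and gradients; no self-concordance is assumed. Suppose given a penalty vector, a Lipschitz constant $L$ of the gradient of the Lagrangian at that vector, and a bound $R$ on the distance to a solution of the penalized problem. The algorithm solves that problem to accuracy $\epsilon$ with $O(\sqrt{LR^2/\epsilon}+\chi)$ evaluations and $O(\sqrt{LR^2/\epsilon}+\sqrt m\,\chi)$ linear systems, where $\chi$ is the logarithm of an initial gap bound divided by $\epsilon$. The costs of acceleration and of path following are thus added, whereas nesting the two methods multiplies them. If the objective is strongly convex with known modulus $\alpha$, then $O((\sqrt{L/\alpha}+\sqrt m)\chi)$ linear systems suffice. A multiplicative control of the penalty parameters extends these bounds to the constrained problem when only the $\ell_1$ norm of an optimal multiplier is bounded, at the price of a factor $1+\log m$ in the number of evaluations.

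**Key words.** Accelerated gradient method, complexity, convex programming, exact penalty, interior point method, primal-dual method.

**AMS subject classification.** 65K05, 90C25, 90C30, 90C51, 90C60.

## 1 Introduction

This paper deals with the cost of solving

$$\begin{cases}\min f(x),\\ c(x)\le 0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and the components of $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, are convex and have Lipschitz gradients. Armand [1], continuing the work in [2, 3], solves (1.1) by an interior point method that uses first derivatives only. Under a strong convexity assumption on a Lagrangian, he applies quasi-Newton iterations to the penalized problem

$$\min\ \{f(x)+\sigma^\top s:\ c(x)\le s,\ s\ge0\},\tag{1.2}$$

where $\sigma>0$ is a penalty vector. This amounts to minimizing $\Theta_\sigma(x):=f(x)+\sigma^\top[c(x)]^+$. His method starts from any point and needs only *evaluations* of $(f,c,\nabla f,\nabla c)$ and solutions of primal-dual *linear systems*. Its analysis gives no complexity bound. We ask how many of these two operations suffice to solve (1.1).

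Two special cases indicate what can be hoped for. Without constraints, accuracy $\epsilon$ is reached with $O(\sqrt{LR^2/\epsilon})$ evaluations, where $L$ is the Lipschitz constant of the gradient and $R$ the distance to a solution. This is optimal in large dimension [12]. With linear data, path following needs $O(\sqrt m\log(1/\epsilon))$ linear systems [15]. We show that the *sum* of these two bounds suffices for the nonlinear problem. Let $\chi$ be the logarithmic factor defined in (4.1). Our algorithm solves

$$O\Big(\sqrt{LR^2/\epsilon}+\sqrt m\,\chi\Big)\tag{1.3}$$

linear systems in each of the following situations, where $R$ and the Lipschitz constants are supposed known.

- It minimizes $\Theta_\sigma$ to accuracy $\epsilon$, provided a minimizer exists. Here $L$ is a Lipschitz constant of $\nabla f+\nabla c\,\sigma$, and there are $O(\sqrt{LR^2/\epsilon}+\chi)$ evaluations (Theorem 4.4).
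- It finds $x$ with $|f(x)-f(x^*)|\le\epsilon$ and $\max_ic_i(x)\le2\epsilon/\gamma$, provided (1.1) has a primal-dual solution $(x^*,\lambda^*)$ and $\gamma\ge2\|\lambda^*\|_1$. Here $L=O(L_f+\nu^2\gamma L_c)$, where $\nu=1+\log m$, and $L_f$ and $L_c$ are Lipschitz constants of $\nabla f$ and of every $\nabla c_i$. There are $O(\sqrt{LR^2/\epsilon}+\nu\chi)$ evaluations (Theorem 5.3).

If $f$ is strongly convex with known modulus $\alpha>0$, then $\sqrt{LR^2/\epsilon}$ can be replaced by $\sqrt{L/\alpha}\,\chi$. The bounds do not involve $n$. They require neither strict complementarity nor independence of the constraint gradients, whose sizes enter only through $\chi$.

Let us compare with earlier results. The closest is that of Zhang and Lan [17], which extends Nesterov's scheme for minimax problems [12, Section 2.3]. They obtain an optimal number of evaluations, of order $\epsilon^{-1/2}$, but each one is followed by a quadratic program with $m$ constraints. Solving these programs by path following gives the *product* bound $O(\epsilon^{-1/2}\sqrt m\log(1/\epsilon))$ on the number of linear systems. Their sliding variant uses instead $O(1/\epsilon)$ matrix-vector products. Another recent combination of acceleration with a barrier method appears in [11].

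The classical theory of interior point methods [13] requires self-concordance, as does the gradient-only method of Vladu [16]. Without that hypothesis, Hamad and Hinder [7] obtain $\tilde O(\epsilon^{-2/3})$ barrier iterations, using Lipschitz Hessians and a strictly feasible starting point. To our knowledge, (1.3) is the first additive bound for constraints known only through a first-order oracle.

The method rests on three devices. Let $t$ be the inverse of the barrier parameter and $\lambda$ the multiplier estimate. First, the constraints act on the momentum through the *increments* of $t\lambda$. This produces a friction that bounds the total displacement of $\lambda$, and hence the total number of Newton steps.

Second, these increments may be negative. That is harmless for affine constraints. For a nonlinear constraint, a negative multiple of a linearization gives no lower bound, and the usual proof of acceleration fails. We therefore represent each constraint by one affine minorant, which is moved towards the latest linearization at a speed set by the ratio of the penalty parameter to the multiplier. The extra term created by this motion pays for an exact penalization of the error of the minorants (Lemmas 4.2 and 4.3).

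Third, the penalty parameters used in this motion can be updated multiplicatively, so that their sum remains of order $\gamma$.

Several ingredients are borrowed. The penalty barrier equations come from [1], and the three primal sequences from accelerated gradient methods [6, 12]. The friction is a discrete relative of Hessian-driven damping [5]. Averaging linearizations is the aggregation of bundle methods [8], and reusing one gradient for several inner steps is the principle of sliding [9]. Counting Newton steps by a length in the barrier metric follows [14]. The potential of Section 5 is that of multiplicative weights [4].

Section 2 fixes the notation. Section 3 describes the inner iterations and Section 4 the overall algorithm. Section 5 treats the control of the penalty parameters. The technical proofs are collected in two appendices.

## 2 Notation and assumption

Inequalities, minima and products of vectors are taken componentwise. We write $[z]^+=\max(z,0)$, $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. The columns of $\nabla c$ are the gradients $\nabla c_i$, and $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ is the Lagrangian. The following is assumed throughout.

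**Assumption 2.1** The functions $f$ and $c_i$ are convex and differentiable on $\mathbb R^n$, and $f-\frac\alpha2\|\cdot\|^2$ is convex for a given $\alpha\ge0$.

The value $\alpha=0$ is allowed. Lipschitz conditions are stated where they are used.

Given $\sigma>0$, define for $0<\lambda<\sigma$

$$B(\lambda)=-\sum_{i=1}^m\log\big(\lambda_i(\sigma_i-\lambda_i)\big),\qquad H(\lambda)=\nabla^2B(\lambda),$$

and the norms $\|d\|_\lambda=(d^\top H(\lambda)d)^{1/2}$ and $\|z\|_\lambda^*=(z^\top H(\lambda)^{-1}z)^{1/2}$.

The perturbed complementarity conditions of (1.2) are $(s-c(x))\lambda=\mu e$ and $s(\sigma-\lambda)=\mu e$. Eliminating $s$ and setting $t=1/\mu$ gives $\nabla B(\lambda)=t\,c(x)$. In the algorithm, a vector $z$ stands in for $t\,c(x)$. A pair $(\lambda,z)$ is called *centered* if

$$0<\lambda<\sigma\quad\text{and}\quad\|z-\nabla B(\lambda)\|_\lambda^*\le\tfrac1{40}.$$

**Lemma 2.2** *Let $0<\lambda<\sigma$.*

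- (i) *If $\|d\|_\lambda\le r<1$, then $0<\lambda+d<\sigma$, $\|\cdot\|^*_{\lambda+d}\le(1+r)\|\cdot\|^*_\lambda$ and*
$$\|\nabla B(\lambda+d)-\nabla B(\lambda)-H(\lambda)d\|_\lambda^*\le\frac{r^2}{1-r}.$$
- (ii) $\|\nabla B(\lambda)\|_\lambda^*\le\sqrt m$.
- (iii) *If $(\lambda,z)$ is centered, then $\lambda^\top z\ge\sigma^\top[z]^+-2m$.*

The proof is in Appendix A.1.

## 3 Following the barrier path

The inner algorithm increases the inverse barrier parameter from $t$ to $t_+=t+a$, where $0<a\le t/10$. It makes no evaluation. Its data are a centered pair $(\lambda,z)$, a vector $b\in\mathbb R^m$ and a symmetric positive semidefinite matrix $Q$. It returns a centered pair $(\lambda_+,z_+)$ such that

$$z_+-z=ab-Q(t_+\lambda_+-t\lambda).\tag{3.1}$$

The running value of the parameter is denoted by $\tau$, and initially $\tau=t$.

---

ALGORITHM I (one inner iteration).

1. With $H=H(\lambda)$, compute the affine function $h\mapsto d(h)$ defined by
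$$(H+\tau Q)\,d(h)=z-\nabla B(\lambda)+h\,(b-Q\lambda).\tag{3.2}$$
2. Let $\bar h=\sup\{h\ge0:\|d(h)\|_\lambda\le\frac1{10}\}$. If $\bar h\ge t_+-\tau$, set $h=t_+-\tau$ (*final step*). Otherwise set $h=\bar h/2$ (*short step*).
3. With $d=d(h)$, replace $(\tau,\lambda,z)$ by
$$\tau'=\tau+h,\qquad\lambda'=\lambda+\frac\tau{\tau'}\,d,\qquad z'=\nabla B(\lambda)+Hd.$$
Stop if the step was final.

---

Step 1 involves one positive definite matrix and two right-hand sides, and we count it as one linear system. Step 2 requires solving a scalar quadratic equation.

**Lemma 3.1** *Suppose that $(\lambda,z)$ is centered and let $r=\|d\|_\lambda$. Then $h>0$ and $r\le\frac1{10}$, and $r\ge\frac3{80}$ if the step is short. Moreover, $0<\lambda'<\sigma$ and*

$$\|z'-\nabla B(\lambda')\|^*_{\lambda'}\le r/4,\tag{3.3}$$

*so that $(\lambda',z')$ is centered. Finally,*

$$\tau'\lambda'-\tau\lambda=h\lambda+\tau d,\qquad z'-z=hb-Q(\tau'\lambda'-\tau\lambda).\tag{3.4}$$

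*Proof.* The scalar product of (3.2) at $h=0$ with $d(0)$ gives $\|d(0)\|_\lambda\le\frac1{40}$. Hence $\bar h>0$, and $r\le\frac1{10}$ by convexity of $\|d(\cdot)\|_\lambda$. For a short step, $d=\frac12(d(0)+d(\bar h))$, so that $r\ge\frac12(\frac1{10}-\frac1{40})=\frac3{80}$.

Let $q=\tau/\tau'\in[\frac{10}{11},1)$. Lemma 2.2(i) gives $0<\lambda'<\sigma$, and

$$z'-\nabla B(\lambda')=(1-q)Hd-\big(\nabla B(\lambda+qd)-\nabla B(\lambda)-qHd\big).$$

By the same lemma, the left side of (3.3) is at most $1.1(\frac r{11}+\frac r9)\le\frac r4$. The identities (3.4) follow from Step 3 and (3.2). □

Summing (3.4) over a run gives (3.1). We call

$$W=\frac1a\,(t_+\lambda_+-t\lambda)^\top(z_+-z)\tag{3.5}$$

the *work* of the run. The next result says that many short steps can occur only if the total work is large. It assumes no relation between the data of successive runs.

**Proposition 3.2** *Let $0<t_0<\dots<t_K$, where the differences $a_k=t_{k+1}-t_k$ are nondecreasing and $a_k\le t_k/10$. Let $\chi>0$ satisfy $\chi\ge\log(t_K/t_0)$. Set $(\lambda_0,z_0)=(\sigma/2,0)$. For $k=0,\dots,K-1$, run Algorithm I on $[t_k,t_{k+1}]$ from $(\lambda_k,z_k)$, with any vector $b_k$ and any symmetric positive semidefinite $Q_k$. Then every run terminates, at a centered pair $(\lambda_{k+1},z_{k+1})$. The works $W_k$ and the total number $J$ of short steps satisfy*

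$$\sum_{k=0}^{K-1}W_k\ \ge\ \sigma^\top[z_K]^+-2m-4m\chi+\frac{J^2}{8000\,\chi}.\tag{3.6}$$

The proof is in Appendix A.2.

## 4 Overall algorithm

The inputs are an arbitrary point $x_0$, a vector $\sigma>0$, positive numbers $L$, $R$, $\epsilon$, and $\theta\in(0,\frac1{10}]$. Define

$$\Delta=\epsilon+R\|\nabla f(x_0)\|+\sum_{i=1}^m\sigma_i\big(|c_i(x_0)|+R\|\nabla c_i(x_0)\|\big),\qquad\chi=\log\frac{9\Delta}\epsilon>2,\tag{4.1}$$

and

$$t_0=\frac{m\chi}\Delta,\qquad T=\frac{8m\chi}\epsilon,\qquad\underline\rho=\frac{2m\chi}{R^2}.$$

An outer iteration starts with a parameter $t$, two points $x$ and $v$, a centered pair $(\lambda,z)$ and an affine map $\hat c:\mathbb R^n\to\mathbb R^m$. The components of $\hat c$ are called *cuts*. We set $G=\nabla\hat c$ and $\rho=\underline\rho+\alpha t$. The iteration index $k$ is usually omitted, and the subscript $+$ marks the next value.

Initially, $v_0=x_0$, $\lambda_0=\sigma/2$, $z_0=0$, and $\hat c_0$ is the linearization of $c$ at $x_0$. The algorithm stops at the first index $K$ with $t_K\ge T$.

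---

ALGORITHM A (one outer iteration).

1. Set $a=\min(\theta t,\sqrt{\rho t/L})$, $t_+=t+a$, $\rho_+=\rho+\alpha a$ and
$$\tilde v=x+\frac{\rho}{\rho+\alpha at/t_+}(v-x),\qquad y=\frac{tx+a\tilde v}{t_+}.$$
Evaluate the linearizations $\bar f$ and $\bar c$ of $f$ and $c$ at $y$.
2. Choose a *working penalty vector* $\omega>0$ and update the cuts:
$$\beta_i=\frac{t\lambda_i}{t\lambda_i+a\omega_i},\qquad\hat c_+=\beta\,\hat c+(e-\beta)\,\bar c.$$
3. Set $v^\circ=\tilde v-\big(a\nabla f(y)+t(G_+-G)\lambda\big)/\rho_+$. Compute $(\lambda_+,z_+)$ by Algorithm I on $[t,t_+]$, with
$$b=\hat c_+(v^\circ),\qquad Q=\frac a{\rho_+}G_+^\top G_+.$$
4. Set
$$v_+=v^\circ-\frac1{\rho_+}G_+(t_+\lambda_+-t\lambda),\qquad x_+=\frac{tx+av_+}{t_+}.$$

---

With this $Q$, the matrix in (3.2) has the structure of the primal-dual matrix of [1, (3.3)] after elimination of the primal variables. A multiple of the identity replaces the quasi-Newton matrix, and $G_+$ replaces $\nabla c$. Apart from the evaluations and from forming and solving these systems, each iteration takes $O(mn)$ operations. The total number of linear systems is $K+J$, where $J$ counts the short steps.

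**Lemma 4.1** *Algorithm A is well defined for any choice of the vectors $\omega>0$, and*

$$K\le\frac{1.1\,\chi}\theta+N,\qquad\text{where}\quad N:=\min\Big(5\sqrt{LR^2/\epsilon},\ 1.1\,\chi\sqrt{L/\alpha}\Big).\tag{4.2}$$

*The second term of the minimum is $+\infty$ if $\alpha=0$. If $J_k$ is the number of short steps in the first $k\le K$ outer iterations, then*

$$\sum_{i<k}W_i\ge\sigma^\top[z_k]^+-5m\chi+\frac{J_k^2}{8000\,\chi}.\tag{4.3}$$

*Proof.* The increment $a$ is a positive increasing function of $t$. Hence $K$ is finite and $t_K\le1.1\,T$, which gives $\log(t_K/t_0)\le\chi$. Proposition 3.2 applies, and it yields (4.3) because $\chi>2$.

Since $\log(t_+/t)\ge a/(1.1\,t)$, at most $1.1\chi/\theta$ iterations have $a=\theta t$. The others satisfy $a/t\ge\sqrt{\alpha/L}$, so their number is at most $1.1\chi\sqrt{L/\alpha}$. They also satisfy

$$\sqrt{t_+}-\sqrt t=\frac a{\sqrt{t_+}+\sqrt t}\ge\frac{\sqrt{\underline\rho/L}}{2.05}.$$

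Their number is therefore at most $2.05\sqrt{1.1\,TL/\underline\rho}\le5\sqrt{LR^2/\epsilon}$. □

To bound $J$ we need an upper bound on the total work. Introduce the vector $\delta=v_+-\tilde v$ and the affine map

$$g=a(\bar c-\hat c).$$

Steps 1 and 4 give $x_+-y=(a/t_+)\delta$ and

$$\rho_+\tilde v=\rho v+\alpha ay,\qquad L\,t_+\|x_+-y\|^2\le\rho\|\delta\|^2.\tag{4.4}$$

Step 2 gives two identities between affine maps:

$$a(\bar c-\hat c_+)=\beta g,\qquad t\lambda^\top(\hat c_+-\hat c)=\omega^\top(\beta g).\tag{4.5}$$

Steps 3 and 4, with (3.1) and (3.5), give

$$z_+=z+a\,\hat c_+(v_+),\qquad W=(t_+\lambda_+-t\lambda)^\top\hat c_+(v_+).\tag{4.6}$$

The error made by replacing the constraints with the cuts is measured by

$$U=t\,c(x)-\min\big(t\,\hat c(x),\,z\big)\in\mathbb R^m.\tag{4.7}$$

Note that $U_0=t_0[c(x_0)]^+$.

**Lemma 4.2** *At every iteration, $\hat c\le c$ on $\mathbb R^n$ and*

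$$0\le t\,(c-\hat c)(x)\le U,\qquad t\,[c(x)]^+\le U+[z]^+.\tag{4.8}$$

*Furthermore,*

$$U_+\le U+\beta g(v_+)+t_+(c-\bar c)(x_+).\tag{4.9}$$

*Proof.* Each cut is a convex combination of linearizations of the corresponding constraint, so $\hat c\le c$. Then (4.8) follows from (4.7).

Let $p=t_+(c-\bar c)(x_+)$. Every affine map $A$ satisfies $t_+A(x_+)=tA(x)+aA(v_+)$. Applying this to $\bar c-\hat c_+=\beta(\bar c-\hat c)$ gives

$$t_+(c-\hat c_+)(x_+)=t\beta\,(\bar c-\hat c)(x)+\beta g(v_+)+p.$$

The first term on the right is at most $t\beta(c-\hat c)(x)\le U$. Applying the same identity to $\bar c$, and using (4.5) and (4.6), gives

$$t_+c(x_+)-z_+=\big(t\bar c(x)-z\big)+\beta g(v_+)+p.$$

Here the first term is at most $tc(x)-z\le U$. Since $U_+$ is the maximum of the two left sides, (4.9) follows. □

The term $\beta g(v_+)$ appears with the opposite sign in the variation of

$$F(u)=t\big(f(x)-f(u)-\lambda^\top\hat c(u)\big)+\frac\rho2\|v-u\|^2 .$$

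**Lemma 4.3** *For every $u\in\mathbb R^n$,*

$$F_+(u)-F(u)+W\le-\omega^\top\big(\beta g(v_+)\big)+t_+(f-\bar f)(x_+)-\frac{\rho_+}2\|\delta\|^2.\tag{4.10}$$

*If $\|u-x_0\|\le R$, then $F_0(u)+\sigma^\top U_0\le2m\chi$.*

*Proof.* Consider the affine function $A=a\bar f+t_+\lambda_+^\top\hat c_+-t\lambda^\top\hat c$. By Steps 3 and 4 its gradient is $-\rho_+\delta$, so that

$$A(v_+)-A(u)=\frac{\rho_+}2\big(\|\tilde v-u\|^2-\|v_+-u\|^2-\|\delta\|^2\big).\tag{4.11}$$

By (4.5) and (4.6),

$$A(v_+)=a\bar f(v_+)+W+\omega^\top\big(\beta g(v_+)\big).\tag{4.12}$$

Assumption 2.1 and the first relation in (4.4) give

$$\begin{aligned}t_+f(x_+)-tf(x)&\le a\bar f(v_+)+t_+(f-\bar f)(x_+),\\ f(u)&\ge\bar f(u)+\tfrac\alpha2\|y-u\|^2,\\ \rho\|v-u\|^2+\alpha a\|y-u\|^2&\ge\rho_+\|\tilde v-u\|^2.\end{aligned}$$

Consequently,

$$F_+(u)-F(u)\le a\bar f(v_+)-A(u)+t_+(f-\bar f)(x_+)+\frac{\rho_+}2\big(\|v_+-u\|^2-\|\tilde v-u\|^2\big).$$

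Substituting (4.12) and then (4.11) proves (4.10).

If $\|u-x_0\|\le R$, then

$$f(u)+\lambda_0^\top\hat c_0(u)\ge\ell(x_0,\lambda_0)-R\|\nabla_x\ell(x_0,\lambda_0)\|+\tfrac\alpha2\|u-x_0\|^2.$$

Also, $\sigma^\top[c(x_0)]^+-\lambda_0^\top c(x_0)=\frac12\sum_i\sigma_i|c_i(x_0)|$. Hence $F_0(u)+\sigma^\top U_0\le t_0\Delta+\underline\rho R^2/2=2m\chi$. □

We can now state the first main result. It does not require (1.1) to be feasible.

**Theorem 4.4** *Suppose that Assumption 2.1 holds, that $\nabla_x\ell(\cdot,\sigma)$ is $L$-Lipschitz on $\mathbb R^n$ and that $\Theta_\sigma$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$. Then Algorithm A, with $\omega=\sigma$ and $\theta=\frac1{10}$, returns a point such that*

$$\Theta_\sigma(x_K)-\Theta_\sigma(x^*)\le\epsilon.$$

*With $N$ given by (4.2), it uses at most $1+N+11\chi$ evaluations and at most $N+11\chi+260\sqrt m\,\chi$ linear systems.*

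*Proof.* Let $E=F(x^*)+\sigma^\top U$. Take the scalar product of (4.9) with $\sigma$ and add (4.10). The terms in $\beta g(v_+)$ cancel, and the linearization errors add up to that of $\ell(\cdot,\sigma)$. By (4.4),

$$E_+-E+W\le\frac L2t_+\|x_+-y\|^2-\frac{\rho_+}2\|\delta\|^2\le0.$$

Summing, and using $E_0\le2m\chi$ and (4.3), we obtain

$$E_K+\sigma^\top[z_K]^++\frac{J^2}{8000\chi}\le7m\chi.$$

Now $\lambda_K^\top\hat c_K(x^*)\le\lambda_K^\top c(x^*)\le\sigma^\top[c(x^*)]^+$. Together with (4.8), this yields

$$t_K\big(\Theta_\sigma(x_K)-\Theta_\sigma(x^*)\big)+\frac{J^2}{8000\chi}\le7m\chi.$$

Both terms on the left are nonnegative. The first gives the accuracy, since $t_K\ge T$. The second gives $J\le260\sqrt m\,\chi$. Lemma 4.1 bounds $K$. □

## 5 Control of the penalty parameters

Let $(x^*,\lambda^*)$ be a primal-dual solution of (1.1), that is, a solution of its KKT conditions. If $\sigma\ge2\lambda^*$, the penalization is exact and Theorem 4.4 applies to (1.1).

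Often only a bound $\gamma\ge2\|\lambda^*\|_1$ is available. Suppose that $\nabla f$ is $L_f$-Lipschitz and every $\nabla c_i$ is $L_c$-Lipschitz. The choice $\omega=\sigma=\gamma e$ then leads to $L=L_f+m\gamma L_c$, which puts a factor $\sqrt m$ back into $N$. We avoid this by concentrating the working penalty on the constraints with a large error $U_i$.

Set $\nu=1+\log m$ and

$$\sigma=\gamma e,\qquad\theta=\frac1{32\nu},\qquad L=2L_f+(120\nu)^2\gamma L_c,\qquad\eta=\frac{\gamma\nu}{m\chi}.\tag{5.1}$$

In Step 2 of Algorithm A, choose

$$\omega_i=\gamma\,\pi_i\exp\big(\eta\,g_i(\tilde v)\big),\qquad\text{where}\quad\pi_i=\frac{\exp(\eta U_i)}{\sum_j\exp(\eta U_j)}.\tag{5.2}$$

This rule is explicit, since $g$ is known after Step 1. Computing $U$ costs one more evaluation, at $x$.

In the analysis, $\sigma^\top U$ is replaced by

$$\varphi(U)=\frac\gamma\eta\log\sum_{i=1}^m\exp(\eta U_i).$$

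This function is nondecreasing in each variable, and $\varphi(U+se)=\varphi(U)+\gamma s$ for $s\in\mathbb R$. For $U\ge0$,

$$\gamma\|U\|_\infty\le\varphi(U)\le\gamma\|U\|_\infty+m\chi.\tag{5.3}$$

**Lemma 5.1** *Let $\pi$ be a probability vector. Suppose that $0\le\beta_i\le1$, $\xi_i\le1$ and $|s_i|\le\bar s$ for all $i$. Then*

$$\log\sum_i\pi_i\exp\big(\beta_i(\xi_i+s_i)\big)\le\sum_i\pi_i\exp(\xi_i)\,\beta_i(\xi_i+s_i)+4\bar s^2.$$

The proof is in Appendix B. The lemma restores the cancellation used in Theorem 4.4, as long as two computable quantities remain bounded.

**Lemma 5.2** *Suppose that $\nabla f$ is $L_f$-Lipschitz, that every $\nabla c_i$ is $L_c$-Lipschitz, and that (5.1) and (5.2) are used. Let $\zeta=\sqrt{m\chi/\rho}$. If an outer iteration starts with*

$$\eta\|U\|_\infty\le16\nu\quad\text{and}\quad\|v-x\|\le10\zeta,\tag{5.4}$$

*then $\|\omega\|_1\le3\gamma$ and, for every $u$,*

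$$F_+(u)+\varphi(U_+)+W\le F(u)+\varphi(U).\tag{5.5}$$

*Proof.* Since $La^2\le\rho t$, the number $q:=\eta L_ca^2\zeta^2/t$ satisfies

$$q\le\frac{\nu\gamma L_c}L\le\frac1{120^2\,\nu}.$$

The function $D_i=c_i-\hat c_i$ is nonnegative on $\mathbb R^n$ and has an $L_c$-Lipschitz gradient. Therefore, by (4.8),

$$\|\nabla D_i(x)\|^2\le2L_cD_i(x)\le2L_cU_i/t.$$

We have $\nabla g_i=a\nabla D_i(y)$, $\|\tilde v-x\|\le10\zeta$ and $\|y-x\|\le10\zeta a/t$. It follows that

$$\eta\zeta\|\nabla g_i\|\le\sqrt{2\eta U_i\,q}+10q\le\frac{\sqrt{32}}{120}+\frac{10}{120^2}\le\frac1{20}.$$

Set $\xi_i=\eta g_i(\tilde v)$ and $s_i=\eta\nabla g_i^\top\delta$, so that $\xi_i+s_i=\eta g_i(v_+)$. Since $g_i(x)\le aD_i(x)\le\theta U_i$, we get

$$\xi_i\le16\nu\theta+\frac{10}{20}=1,\qquad|s_i|\le\frac{\|\delta\|}{20\zeta}.$$

In particular $\|\omega\|_1\le3\gamma$. Lemma 5.1 and $\gamma/\eta\le m\chi=\rho\zeta^2$ give

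$$\varphi\big(U+\beta g(v_+)\big)-\varphi(U)\le\omega^\top\big(\beta g(v_+)\big)+\frac\rho{100}\|\delta\|^2.$$

By (4.9) and the properties of $\varphi$,

$$\varphi(U_+)\le\varphi\big(U+\beta g(v_+)\big)+\frac{\gamma L_c}2t_+\|x_+-y\|^2.$$

Add these two inequalities to (4.10), and use $L_f+\gamma L_c\le L/2$ and (4.4). The left side of (5.5) minus its right side is then at most $(\frac14+\frac1{100}-\frac12)\rho\|\delta\|^2\le0$. □

**Theorem 5.3** *Suppose that Assumption 2.1 holds, that $\nabla f$ is $L_f$-Lipschitz and that every $\nabla c_i$ is $L_c$-Lipschitz on $\mathbb R^n$, with $L_f+L_c>0$. Suppose that (1.1) has a primal-dual solution $(x^*,\lambda^*)$ with $\|x^*-x_0\|\le R$, and let $\gamma>0$ satisfy $\gamma\ge2\|\lambda^*\|_1$. Then Algorithm A, with (5.1) and (5.2), keeps $\|\omega\|_1\le3\gamma$ and returns a point such that*

$$|f(x_K)-f(x^*)|\le\epsilon,\qquad\max_ic_i(x_K)\le2\epsilon/\gamma.$$

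*With $N$ given by (4.2), it makes $K\le N+36\nu\chi$ outer iterations. It uses at most $2K+1$ evaluations and at most*

$$N+36\nu\chi+260\sqrt m\,\chi=O(N+\sqrt m\,\chi)$$

*linear systems.*

*Proof.* We show by induction that (5.4) always holds. Suppose that it holds at all indices smaller than $k$, where $0\le k\le K$, and consider the variables at index $k$.

Lemma 4.3 and (5.3) give $F_0(x^*)+\varphi(U_0)\le3m\chi$. Sum (5.5), and use (4.3), (5.3) and $\hat c(x^*)\le c(x^*)\le0$. With $V=\|U\|_\infty+\|[z]^+\|_\infty$, we obtain

$$t\big(f(x)-f(x^*)\big)+\gamma V+\frac\rho2\|v-x^*\|^2+\frac{J_k^2}{8000\chi}\le8m\chi.\tag{5.6}$$

The function $\ell(\cdot,\lambda^*)$ has modulus of convexity at least $\alpha$ and attains its minimum $f(x^*)$ at $x^*$. Hence

$$f(x)-f(x^*)\ge\frac\alpha2\|x-x^*\|^2-\frac\gamma2\|[c(x)]^+\|_\infty.\tag{5.7}$$

By (4.8), $t\|[c(x)]^+\|_\infty\le V$. Therefore

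$$\frac{\alpha t}2\|x-x^*\|^2+\frac\gamma2V+\frac\rho2\|v-x^*\|^2+\frac{J_k^2}{8000\chi}\le8m\chi.\tag{5.8}$$

This gives $\eta\|U\|_\infty\le16\nu$ and $\|v-x^*\|\le4\zeta$.

Inequality (5.8) also holds at the earlier indices, and $x$ is a convex combination of $v_0,\dots,v_k$. Thus $\underline\rho\|x-x^*\|^2\le16m\chi$. Adding $\alpha t\|x-x^*\|^2\le16m\chi$ gives $\|x-x^*\|\le\sqrt{32}\,\zeta$. Hence $\|v-x\|\le10\zeta$, and the induction is complete.

Now take $k=K$, so that $t\ge8m\chi/\epsilon$. Inequality (5.8) gives $J\le260\sqrt m\,\chi$ and $\gamma\|[c(x_K)]^+\|_\infty\le2\epsilon$. Then (5.6) and (5.7) give $|f(x_K)-f(x^*)|\le\epsilon$. The counts follow from Lemma 4.1 and $\nu\le2\sqrt m$. □

A bound on the multiplier need not be known in advance. Choose $\gamma_0>0$ and run the algorithm of Theorem 5.3 from $x_0$ with $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\dots$ Abandon a run as soon as (5.4) fails or the number of short steps exceeds $260\sqrt m\,\chi$. Accept a completed run if $\max_ic_i(x_K)\le2\epsilon/\gamma$.

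**Corollary 5.4** *Make the assumptions of Theorem 5.3, except the one on $\gamma$, and let $\bar\gamma=\max(\gamma_0,4\|\lambda^*\|_1)$. Then a run is accepted with $\gamma\le\bar\gamma$, and its output satisfies $f(x_K)\le f(x^*)+\epsilon$ and $\max_ic_i(x_K)\le2\epsilon/\gamma_0$. There are at most $1+\log_2(\bar\gamma/\gamma_0)$ runs, each within the bounds of Theorem 5.3 for $\bar\gamma$.*

*Proof.* By the preceding proof, any run with $\gamma\ge2\|\lambda^*\|_1$ is accepted. In every completed run (5.4) holds throughout, and so does (5.6), whose derivation does not use $\lambda^*$. This gives $f(x_K)\le f(x^*)+\epsilon$. Finally, the bounds on the cost of a run are nondecreasing in $\gamma$. □

## 6 Concluding remarks

Under the assumptions of Theorem 4.4 or 5.3, the curvature of the data and the number of constraints contribute separate terms to the complexity. In particular, once $N\ge\sqrt m\,\chi$, the bound on the number of linear systems has the same order as the bound on the number of evaluations.

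The term $\sqrt{LR^2/\epsilon}$ in Theorem 4.4 cannot be improved by a first-order method in large dimension [12, 17]. We prove no lower bound for the term $\sqrt m\,\chi$. It is the classical bound for linear programming, where weighted barriers do better when $n$ is much smaller than $m$ [10]. We do not know whether such barriers can be combined with moving cuts, or whether the factor $\nu$ in Theorem 5.3 is necessary.

The analysis assumes exact arithmetic, and the constants have not been optimized. Unlike the method of [1], the algorithm does not update a Hessian approximation. Whether quasi-Newton updates can be included without losing (1.3) is left open.

## A Analysis of Algorithm I

### A.1 Barrier estimates

*Proof of Lemma 2.2.* Fix $i$ and let $p=1/\lambda_i$ and $q=1/(\sigma_i-\lambda_i)$. Then $(\nabla B)_i=q-p$ and $H_{ii}=p^2+q^2$, which proves (ii).

If $\|d\|_\lambda\le r$, then $p|d_i|\le r$ and $q|d_i|\le r$. Hence $0<\lambda+d<\sigma$ and $H_{ii}(\lambda+d)\ge H_{ii}(\lambda)/(1+r)^2$. The $i$th component of the remainder in (i) is

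$$\frac{q^3d_i^2}{1-qd_i}-\frac{p^3d_i^2}{1+pd_i}.$$

Its absolute value is at most $H_{ii}|d_i|\,r/(1-r)$, and (i) follows.

If $(\lambda,z)$ is centered, then $|z_i-(q-p)|\le p+q$, that is, $-2p\le z_i\le2q$. Thus $\sigma_i[z_i]^+-\lambda_iz_i=\max(z_i/q,-z_i/p)\le2$, which proves (iii). □

### A.2 Number of short steps

*Proof of Proposition 3.2.* Number the inner iterations of all the runs consecutively, $j=1,2,\dots$ Iteration $j$ starts from $(\tau_j,\lambda^j,z^j)$ and uses $h_j$ and $d^j$. The initial pair is centered, so all the pairs are centered by Lemma 3.1. Put

$$r_j=\|d^j\|_{\lambda^j},\qquad\varepsilon_j=\|z^j-\nabla B(\lambda^j)\|^*_{\lambda^j},\qquad M_j=\tau_j/h_j\ge10.$$

Then $\varepsilon_1=0$ and $\varepsilon_{j+1}\le r_j/4$. Since $1/M_j\le1.1\log(\tau_{j+1}/\tau_j)$,

$$\sum_j1/M_j\le1.1\chi.\tag{A.1}$$

Let $p^j=\tau_{j+1}\lambda^{j+1}-\tau_j\lambda^j$ and $w_j=(p^j)^\top(z^{j+1}-z^j)/h_j$. The first identity in (3.4) and the formula for $z^{j+1}$ give

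$$w_j\ge(\lambda^j)^\top(z^{j+1}-z^j)+M_j(r_j^2-r_j\varepsilon_j).\tag{A.2}$$

Fix any initial segment $1\le j\le I$ and let $S=\sum_{j\le I}M_jr_j^2$. We sum the two terms of (A.2) separately.

Consider first the second term. For a short step, $\varepsilon_j\le\frac1{40}\le\frac23r_j$, so this term is at least $M_jr_j^2/3$. The same is true for $j=1$.

For a final step $j\ge2$, we claim that $h_j\ge h_{j-1}$. If step $j-1$ was short, it covered less than half of the remaining interval, and step $j$ covers the rest. If step $j-1$ was final, then step $j$ is the only step of some run $k$, and $h_j=a_k\ge a_{k-1}\ge h_{j-1}$. This proves the claim. Hence $M_j\le1.1M_{j-1}$ and

$$M_j(r_j^2-r_j\varepsilon_j)\ge\tfrac12M_j(r_j^2-\varepsilon_j^2)\ge\tfrac12M_jr_j^2-\tfrac1{20}M_{j-1}r_{j-1}^2.$$

The second terms of (A.2) thus sum to at least $(\frac13-\frac1{20})S$.

For the first term, summation by parts and $z^1=0$ give

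$$\sum_{j\le I}(\lambda^j)^\top(z^{j+1}-z^j)=(\lambda^{I+1})^\top z^{I+1}-\sum_{j\le I}(\lambda^{j+1}-\lambda^j)^\top z^{j+1}.$$

By Step 3 of Algorithm I and Lemma 2.2(ii),

$$(\lambda^{j+1}-\lambda^j)^\top z^{j+1}\le\sqrt m\,r_j+r_j^2\le\frac{3m}{M_j}+\Big(\frac1{12}+\frac1{10}\Big)M_jr_j^2.$$

Using Lemma 2.2(iii), (A.1) and $\frac13-\frac1{20}-\frac1{12}-\frac1{10}=\frac1{10}$, we conclude that

$$\sum_{j\le I}w_j\ge\sigma^\top[z^{I+1}]^+-2m-4m\chi+\frac S{10}.\tag{A.3}$$

Next, within run $k$, the second identity in (3.4) gives

$$w_j=b_k^\top p^j-(p^j)^\top Q_kp^j/h_j.\tag{A.4}$$

The partial sums of the $w_j$ within this run are therefore at most $b_k^\top(\tau\lambda-t_k\lambda_k)$, where $(\tau,\lambda)$ is the value reached. They are bounded above, because $\tau\le t_{k+1}$ and $0<\lambda<\sigma$. Each short step adds at least $10(3/80)^2$ to $S$, so (A.3) shows that the run terminates.

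Let $P=\sum p^j=t_{k+1}\lambda_{k+1}-t_k\lambda_k$, the sum being over run $k$. Since $\sum h_j=a_k$, convexity of the quadratic form gives

$$P^\top Q_kP/a_k\le\sum(p^j)^\top Q_kp^j/h_j.$$

By (3.1), (3.5) and (A.4), it follows that

$$W_k=b_k^\top P-P^\top Q_kP/a_k\ge\sum_{j\text{ in run }k}w_j.\tag{A.5}$$

Finally, let $I$ be the last iteration. The Cauchy-Schwarz inequality over the short steps and (A.1) give

$$J^2\le\Big(\sum_{j\text{ short}}\frac1{M_j}\Big)\Big(\sum_{j\text{ short}}M_j\Big)\le1.1\chi\Big(\frac{80}3\Big)^2S\le800\,\chi S.$$

Combining this with (A.3) and (A.5) proves (3.6). □

## B An exponential inequality

*Proof of Lemma 5.1.* Suppose first that $\bar s\le1$. Convexity of the exponential, the inequality $\exp(s_i)\le1+s_i+s_i^2$ and the inequality $\exp(\xi_i)-1\le\xi_i\exp(\xi_i)$ give

$$\exp\big(\beta_i(\xi_i+s_i)\big)-1\le\beta_i\big(\exp(\xi_i+s_i)-1\big)\le\beta_i\exp(\xi_i)(\xi_i+s_i+s_i^2).$$

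Multiply by $\pi_i$ and sum. The result follows from $\log X\le X-1$ and $\exp(\xi_i)\le3$.

Now suppose that $\bar s>1$. The left side is at most $\bar s+\log\sum_i\pi_i\exp(\beta_i\xi_i)$. By the first case with all $s_i=0$, this is at most

$$\bar s+\sum_i\pi_i\exp(\xi_i)\beta_i\xi_i\le4\bar s+\sum_i\pi_i\exp(\xi_i)\beta_i(\xi_i+s_i).$$

Since $\bar s\le\bar s^2$, the proof is complete. □
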